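# Efficient Estimation of High-Dimensional Dynamic Discrete Choice Models without First-Stage Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficiency theorem for the Neural-Network Efficient Estimator (NNES) of Nguyen [2026] assumes a known transition law, first-stage errors of order $o(n^{-1/4})$, and entropy bounds on the networks. We add a simulation stage to the estimator and remove the rate and entropy conditions. We prove that (i) the corrected estimator is $\sqrt n$-consistent and efficient for every bounded value network, even an inconsistent one, uniformly in the state space; (ii) it remains semiparametrically efficient when transitions are driven by observed innovations whose distribution is entirely unknown; and (iii) a network error $\epsilon_n$ and $N$ simulation draws contribute $O_p(\epsilon_n/\sqrt N)$ to the estimation error, an order that no procedure can improve. The fourth-root condition is thus replaced by the sharp condition $n\epsilon_n^2/N\to0$.

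## 1 Introduction

In a dynamic discrete choice (DDC) model, the structural parameter enters the likelihood through the solution of a Bellman equation. Rust [1987] solves that equation at every trial parameter. Hotz and Miller [1993] and Aguirregabiria and Mira [2002] reduce the work by using conditional choice probabilities (CCPs). With many state variables the value function must be approximated, and one needs to know how accurate the approximation has to be.

Nguyen [2026] places a neural network inside the nested pseudo-likelihood algorithm, using a Bellman penalty in the manner of Luo and Sang [2025]. Theorem 4.3 of that paper states that the resulting estimator is efficient when the initial CCP error and the value-function approximation error vanish faster than $n^{-1/4}$. It also restricts the network entropy and the penalty sequence, and it takes the transition law as known. Slower first stages and unknown transitions are left as open problems.

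We show that no first-stage rate is needed. Any network is the exact value function of a model whose utilities are shifted by the network's Bellman residual. Removing the shift gradually joins that model to the true one, and the change in CCPs along the path can be simulated without bias. The quality of the network then affects only the variance and cost of the simulation.

Earlier work relaxes the accuracy requirement in other ways. Kasahara and Shimotsu [2008] obtain higher-order gains from additional iterations with exact policy evaluation. Oguz and Bray [2026] attain efficiency on finite state spaces after solving dual Bellman equations. Deaner [2020] makes inference robust by bounding the approximation error. The debiased estimators of Adusumilli and Eckardt [2019], Chernozhukov et al. [2022] and van der Laan et al. [2026] allow more general unknown transitions than we do, but impose fourth-root or product-rate conditions. Higher-order orthogonality [Mackey et al., 2018, Chernozhukov and Shi, 2026] lowers the required rate, which remains polynomial at each fixed order. For dynamic programs with an empirical noise distribution, Chen et al. [2026] prove a central limit theorem for the value function under a stochastic equicontinuity condition.

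A separate literature, including Rust [1997], approximates values by simulation. For logit Bellman equations on arbitrary state spaces, the bound of Grill et al. [2019] is $\widetilde O(n^2)$ simulator calls for accuracy $n^{-1/2}$ at one state. Beck et al. [2023] give polynomial bounds for more general equations. Belomestny [2026] obtains $n^{1+o(1)}$ for unregularized problems in fixed dimension, under continuity conditions on rewards and transitions. Syed and Wang [2023] construct unbiased estimators for a fixed nesting depth.

Several of our tools have known origins. Unbiased simulation of choice moments is due to McFadden [1989], and forward simulation of CCPs to Hotz et al. [1994]. Henderson and Glynn [2002] use approximate value functions for variance reduction. Branching representations of nonlinear differential equations appear in McKean [1975]. Our expansion in the empirical measure adapts the martingale argument of Jourdain and Tse [2021]. Geometrically growing batches are familiar from stochastic optimization [Frostig et al., 2015].

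### 1.1 Contributions

We introduce the *Residual-Corrected NNES* (RC-NNES) and establish the following.

1. **Efficiency without rates.** The network may have any architecture, may be trained on the estimation sample, and need not converge. The primitives need only be measurable in the state, whose dimension may grow arbitrarily with $n$. One version uses $O(n\log n)$ utility evaluations and simulated transitions in expectation.
2. **An unknown innovation distribution.** We derive the efficiency bound when this distribution is an unrestricted nuisance parameter, and we attain it without smoothing or Donsker conditions.
3. **A sharp trade-off.** We give matching upper and lower bounds on the simulation needed to correct a network of given accuracy.

### 1.2 Outline

Section 2 sets out the model and Section 3 the estimator. Section 4 states the asymptotic results. Section 5 concerns computation, and Section 6 concludes. The appendices contain the proofs.

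## 2 Model and Notation

**Environment.** The state lies in a standard Borel space $\mathcal X$, and there are $J\ge2$ actions. Action $a$ yields $u_a(x;\theta)$ plus an i.i.d. mean-zero type-I extreme-value shock. The discount factor $\beta\in(0,1)$ is known. Put $H=\beta/(1-\beta)$.

**State dynamics.** After each choice, an innovation $\xi$ is drawn independently from a law $G$ on a standard Borel space $\Xi$. The next state is drawn from a given kernel $K(\cdot\mid x,a,\xi)$, which the researcher can simulate. Write
$$F_G(dx'\mid x,a)=\int K(dx'\mid x,a,\xi)\,G(d\xi),\qquad F_GV(x,a)=\int V(x')\,F_G(dx'\mid x,a).$$
When $\Xi$ is a single point, the transition law is known, as in Nguyen [2026]. In a replacement model with many components, $\xi$ could be the vector of recorded mileage increments, with an unknown joint distribution.

**Value function and CCPs.** Let $\mathbb B$ be the space of bounded measurable functions on $\mathcal X$ with the supremum norm. For $V\in\mathbb B$ define
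$$\Gamma_{\theta,G}[V](x)=\log\sum_a e^{u_a(x;\theta)+\beta F_GV(x,a)},\qquad
\Lambda_{\theta,G}[V](a\mid x)=e^{u_a(x;\theta)+\beta F_GV(x,a)-\Gamma_{\theta,G}[V](x)}.$$
The $\beta$-contraction $\Gamma_{\theta,G}$ has a unique fixed point $V_{\theta,G}$, and the CCPs are $P_{\theta,G}=\Lambda_{\theta,G}[V_{\theta,G}]$. At the truth $(\theta_0,G_0)$ we write $V^*$ and $P^*$. For a policy $P$, let $T_PV(x)=\sum_aP(a\mid x)F_GV(x,a)$.

**Cost.** A *query* is either one simulated transition or one evaluation, at a single state, of the utilities and the one-step expectations of the network. The latter is the operation NNES uses to form a CCP. For the zero network it involves no integration.

### 2.1 Primitive Assumptions

Fix $L<\infty$, a compact set $\Theta\subset\mathbb R^{d_\theta}$, and an open set $\Theta^+\supset\Theta$.

**Assumption 1** (Sampling). *The observations $(X_i,A_i,\xi_i,X_i')$, $i\le n$, are i.i.d. with law $\mu(dx)P^*(a\mid x)G_0(d\xi)K(dx'\mid x,a,\xi)$. The laws $\mu$ and $G_0$ are unrestricted.*

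**Assumption 2** (Utility). *The ball of radius $1/L$ around $\theta_0$ lies in $\Theta$. Each map $\theta\mapsto u_a(\cdot;\theta)$ is three times continuously differentiable from $\Theta^+$ to $\mathbb B$. The map and these derivatives are bounded by $L$.*

**Assumption 3** (Identification). *For all $\theta\in\Theta$, $\|P_{\theta,G_0}-P^*\|_{L^2(\mu)}\ge|\theta-\theta_0|/L$.*

For a fixed model, compactness makes Assumption 3 equivalent to global identification together with nonsingular Fisher information.

Throughout, $C$ denotes constants that depend only on $(J,\beta,\Theta,\Theta^+,L)$. Everything else, including $\mathcal X$, $\Xi$, $K$, $u$, $\mu$, $G_0$ and $\theta_0$, may change with $n$. We write $W=(X,A)$, $\mathbb P_n$ for the sample average, and $\widehat G$ for the empirical law of $\xi_1,\dots,\xi_n$.

### 2.2 Comparison with NNES

We keep the sampling, smoothness in $\theta$, identification and boundedness used in Nguyen [2026]. We drop that paper's Assumptions 5 and 7–10, which concern approximation rates, entropy, the initial CCP, the penalty and the grid.

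Our proofs do not use the results of that paper. The zero-Jacobian property protects against an error in the policy when that policy is evaluated exactly. An error in $V$ itself generally enters $\Lambda_{\theta,G}[V]$ at first order. The correction below removes this effect together with all higher-order effects.

## 3 The Residual-Corrected Estimator (RC-NNES)

### 3.1 Neural-Network Approximation

**Assumption 4** (Network). *$\widehat V$ is a jointly measurable function of the state, the data and any training randomness, with $\|\widehat V\|_\infty\le L$.*

The intended choice is the final NNES value network with its level restored, as in Appendix D of Nguyen [2026]. The choice $\widehat V=0$ is also allowed. For given $(\theta,G)$, define the network CCP and the Bellman residual
$$\pi_\theta=\Lambda_{\theta,G}[\widehat V],\qquad r_\theta=\Gamma_{\theta,G}[\widehat V]-\widehat V.$$
Unless stated otherwise, $G=\widehat G$. Let $R=3L+\log J$, or any smaller positive bound on $\|r_\theta\|_\infty$.

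### 3.2 Simulating the Correction

Let $\tau$ be geometric, with $\Pr(\tau=j)=(1-\beta)\beta^{j-1}$ for $j\ge1$. The next two routines call each other, always with fresh randomness. Their argument $t\in[0,1]$ indexes the path from the network's model to the true model at $(\theta,G)$.

**Roll$(x,a,t)$.** Draw $\tau$ and $Y\sim F_G(\cdot\mid x,a)$. Then repeat the following $\tau-1$ times: set $a'=\mathrm{Choose}(Y,t)$ and replace $Y$ by a draw from $F_G(\cdot\mid Y,a')$. Return $Y$.

**Choose$(x,t)$.** Draw $A\sim\pi_\theta(\cdot\mid x)$ and a Poisson process of rate $2HR$ on $[0,t]$. At each of its points $v$, in increasing order:

1. set $B=\mathrm{Choose}(x,v)$ and $Y=\mathrm{Roll}(x,B,v)$;
2. replace $A$ by $B$ with probability $\{R+r_\theta(Y)\}/(2R)$.

Return $A$.

**Correction draw.** Let $\widehat z_i(a)\in\mathbb R^{d_\theta}$ be instruments. Draw $i$ uniformly from $\{1,\dots,n\}$ and $t$ uniformly from $[0,1]$. Let $B,B'$ be independent outputs of $\mathrm{Choose}(X_i,t)$, and let $Y=\mathrm{Roll}(X_i,B,t)$. Return
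$$\Delta(\theta)=H\{\widehat z_i(B)-\widehat z_i(B')\}\,r_\theta(Y).\tag{1}$$

**Algorithm 1: RC-NNES**

*Input:* the data, $\widehat V$, a budget $N\ge1$, and preliminary estimates $(\widetilde\theta,\widehat{\mathcal I},\widehat z)$ as in Section 4.3.

*Initialization.* Set $\theta^0=\widetilde\theta$ and $k=\lceil\log_2n\rceil$.

*For* $j=1,\dots,k$:

(a) Average $N_j=\lceil2^{j-k}N\rceil+k^2$ independent draws of $\Delta(\theta^{j-1})$ to obtain $\bar\Delta_j$.

(b) Form
$$\widehat\psi_j=\frac1n\sum_{i=1}^n\Big\{\widehat z_i(A_i)-\sum_a\pi_{\theta^{j-1}}(a\mid X_i)\widehat z_i(a)\Big\}-\bar\Delta_j.$$

(c) Set $\theta^j=\theta^{j-1}+\widehat{\mathcal I}^{-1}\widehat\psi_j$. If this point is undefined or outside $\Theta$, keep $\theta^{j-1}$.

*Output:* $\widehat\theta=\theta^k$.

## 4 Asymptotic Theory

### 4.1 Regularity and the Efficiency Bound

Give the finite signed measures on $\Xi$ the total variation norm. Say that a derivative has the *integral property* if its value in any one measure direction $\nu$ is the $\nu(d\xi)$-integral of its value in the direction $\delta_\xi$.

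**Lemma 4.1** (Smoothness). *Under Assumption 2, $V_{\theta,G}$, $P_{\theta,G}$ and $\log P_{\theta,G}$ extend to three times continuously Fréchet differentiable maps near each $\theta\in\Theta^+$ and probability measure $G$. At these points the maps and their derivatives are bounded by $C$ in supremum norm, and the derivatives have the integral property.*

**Lemma 4.2** (Empirical innovations). *Let $\Phi$ be a real function of $G$ with two derivatives that, at probability measures, are bounded by $C$ and have the integral property. Then*
$$\mathbb E|\Phi(\widehat G)-\Phi(G_0)|^2\le C/n.\tag{2}$$
*If it has three such derivatives and $\Phi'(\xi)=D\Phi(G_0)[\delta_\xi-G_0]$, then*
$$\mathbb E|\Phi(\widehat G)-\Phi(G_0)-\mathbb P_n\Phi'|^2\le C/n^2.\tag{3}$$

*Proof.* See Appendices A.1 and A.2. □

For $w=(x,a)$, define
$$s(w)=\partial_\theta\log P_{\theta,G_0}(a\mid x)\big|_{\theta_0},\qquad
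\eta(w,\xi)=\partial_h\log P_{\theta_0,(1-h)G_0+h\delta_\xi}(a\mid x)\big|_{h=0}.$$
Let $\mathcal Mc(w)=\int\eta(w,\xi)c(\xi)\,G_0(d\xi)$. Its $L^2$ adjoint is $\mathcal M^*f(\xi)=\mathbb E[\eta(W,\xi)f(W)]$. Coordinatewise, put $z=(I+\mathcal M\mathcal M^*)^{-1}s$ and $b=\mathcal M^*z$, so that
$$z+\mathcal Mb=s,\qquad b-\mathcal M^*z=0.\tag{4}$$

**Proposition 1** (Efficiency bound). *Under Assumptions 1–3, the efficient score and the efficient information for $\theta$ are*
$$S=z(W)-b(\xi),\qquad\mathcal I=\mathbb E[SS^\top]=\mathbb E[zs^\top].$$
*Moreover, $\mathbb E[z\mid X]=0$, $\mathbb Eb=0$, and $\|z\|_\infty+\|b\|_\infty+\|\mathcal I^{-1}\|\le C$.*

*Proof.* See Appendix A.3. □

With a known transition law, $\eta=0$. Then $\mathcal I$ equals $\mathcal I_{\theta\theta}=\mathbb E[ss^\top]$, the information in Nguyen's theorem.

### 4.2 Exactness of the Correction

Let $\mathbb E^P_{x,a}$ refer to the chain $Y_1,Y_2,\dots$ that starts with $Y_1\sim F_G(\cdot\mid x,a)$ and then follows the policy $P$. We measure residuals by the seminorm
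$$\|r\|_n^2=\frac1n\sum_{i=1}^n\max_a\sup_P\mathbb E^P_{X_i,a}[r(Y_\tau)^2]\ \le\ \|r\|_\infty^2.$$
The supremum is the value of a finite-action discounted program, so it is measurable. Define also the moment function of the exactly solved model,
$$\psi_n(\theta)=\frac1n\sum_{i=1}^n\Big\{\widehat z_i(A_i)-\sum_aP_{\theta,\widehat G}(a\mid X_i)\widehat z_i(a)\Big\}.$$

**Proposition 2** (Exact correction). *Let Assumptions 2 and 4 hold.*

*(a) For any $(\theta,G)$, $\mathrm{Choose}(x,t)$ uses at most $3\exp\{2\beta R/(1-\beta)^2\}$ queries in expectation. The output of $\mathrm{Choose}(x,1)$ has law $P_{\theta,G}(\cdot\mid x)$.*

*(b) Suppose $|\widehat z_i(a)|\le C$. Given all inputs and earlier iterations, $\widehat\psi_j$ has mean $\psi_n(\theta^{j-1})$ and mean squared deviation at most $C\|r_{\theta^{j-1}}\|_n^2/N_j$.*

*Proof.* See Appendix A.4. □

The mean in (b) does not depend on $\widehat V$. This is why neither a rate nor an entropy condition on $\widehat V$ is required.

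### 4.3 Preliminary Estimates

**Assumption 5** (Consistency of the inputs). *The instruments are $\widehat z_i(a)=\widehat z(X_i,a,U_i)$, where $|\widehat z|\le C$. The random function $\widehat z$, the i.i.d. seeds $U_i$ and the sample are mutually independent. Furthermore,*
$$\widetilde\theta-\theta_0=o_p(1),\qquad\widehat{\mathcal I}-\mathcal I=o_p(1),\qquad\mathbb E\max_a|\widehat z_1(a)-z(X_1,a)|^2\to0.$$

With known transitions, any bounded, $L^2$-consistent network estimate of the score fitted on held-out data can serve as $\widehat z$. The next result shows that Assumption 5 can always be met, so it places no restriction on the model.

**Proposition 3.** *Let Assumptions 1–3 hold, and let $m\to\infty$ with $m=o(n)$. Inputs satisfying Assumption 5 can be computed from $2m$ held-out observations with at most $Cnm^2$ expected queries and no network.*

*Proof.* See Appendix A.5. □

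Holding out $o(n)$ observations changes none of the limits below, so $n$ denotes the number that remain.

### 4.4 Root-n Consistency and Semiparametric Efficiency

**Theorem 4.3** (Efficiency without first-stage rates). *Let Assumptions 1–5 hold. Let $\epsilon_n$ be any positive sequence with $\|r_{\theta_0}\|_n=O_p(\epsilon_n)$; the choice $\epsilon_n=1$ is always valid. For every sequence of budgets $N$,*
$$\widehat\theta-\theta_0=\mathcal I^{-1}\mathbb P_nS+O_p\big(\epsilon_n/\sqrt N\big)+o_p(n^{-1/2}).\tag{5}$$
*Algorithm 1 makes $k$ passes over the sample, and its correction draws use at most $C(N+\log^3n)$ expected queries. If $n\epsilon_n^2/N\to0$, then*
$$\sqrt n\,\mathcal I^{1/2}(\widehat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,I).\tag{6}$$
*In a fixed model, $\widehat\theta$ is then regular and semiparametrically efficient.*

*Proof.* See Appendix B. □

**Corollary 1.** *Under Assumptions 1–4, with the inputs of Proposition 3, the limit (6) holds in each of the following cases.*

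*(i) $\widehat V$ is arbitrary and $N/n\to\infty$.*

*(ii) $\widehat V=0$, $N=\lceil n\log n\rceil$ and $m=\lceil\sqrt{\log n}\rceil$. The entire procedure then uses at most $Cn\log n$ utility evaluations and simulated transitions in expectation.*

*(iii) $K(\cdot\mid x,a,\xi)\le L\mu$ for all $(x,a,\xi)$, $\|\widehat V-V^*\|_{L^2(\mu)}=O_p(\epsilon_n)$ with $\epsilon_n\ge n^{-1/2}$, and $n\epsilon_n^2/N\to0$.*

*Proof.* See Appendix B. □

In case (iii), $N=n$ suffices for every consistent network. A network with rate $n^{-\alpha}$ needs only $N\gg n^{1-2\alpha}$, for any $\alpha\in[0,1/2]$.

### 4.5 Sharpness of the Simulation Budget

**Theorem 4.4** (Lower bound). *Fix $\beta$, and let $J=2$ and $\Theta=[-2,2]$. There is an $L$ such that, for all $n\ge1$, $N\ge0$ and $\epsilon\in(0,1]$, some finite family of models has the following properties.*

*(a) $\Xi$ is a single point, Assumptions 1–4 hold, and the transition kernel satisfies $F(\cdot\mid x,a)\le6\mu$.*

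*(b) The objects $u,\mu,s,\mathcal I,\widehat V$ and $F\widehat V$ are common to the family. In every model, $\|\widehat V-V^*\|_\infty\le\epsilon$ and $\|r_{\theta_0}\|_\infty\le\epsilon$.*

*(c) Let $\check\theta$ be any randomized procedure that sees the sample and the common objects. Suppose that in each model it makes at most $N$ adaptive queries in expectation, each simulating a transition or evaluating one transition probability. Then in some model of the family,*
$$\Pr\Big(|\check\theta-\theta_0-\mathcal I^{-1}\mathbb P_nS|\ge\frac{\beta^2\epsilon}{20\sqrt{N+1}}\Big)\ge\frac13.$$

*Proof.* See Appendix C. □

An efficient expansion along all sequences of models therefore requires $n\epsilon_n^2/(N+1)\to0$. The correction in Algorithm 1 meets this requirement up to a constant factor and an additive $\log^3n$ queries. In particular, a network with error $n^{-1/4}$ still needs $N\gg\sqrt n$ further queries in the worst case.

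## 5 Computation of the Correction

The constant in Proposition 2(a) is free of the state space, but it is very large when $R\gg(1-\beta)^2$. A network whose residual is small on average avoids this constant, even if the residual is large at some states.

**Proposition 4** (Polynomial cost). *Suppose that*
$$\sup_{x,a}F_G|r_\theta|(x,a)\le(1-\beta)^2.\tag{7}$$
*Then a variable with the law of $\Delta(\theta)$ can be generated with at most $C_0(1+R)/(1-\beta)^2$ expected queries, where $C_0$ is an absolute constant. In case (iii) of Corollary 1 with $\epsilon_n\to0$, condition (7) holds at all iterates with probability tending to one.*

*Proof.* See Appendix D. □

The accuracy required in (7) depends on the discount factor and does not tighten as $n$ grows.

## 6 Conclusion

Efficient estimation of logit DDC models does not require the value-function approximation to converge. Once the Bellman residual is corrected by simulation, the accuracy of the network determines only the amount of computation. This remains true when the distribution of the observed innovations is unknown.

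**Extensions.** Our results do not cover unrestricted transition kernels, unobserved innovations or dynamic games. The network-free procedures in Proposition 3 and Corollary 1(ii) retain the exponential constant of Proposition 2. We have not examined finite-sample performance.

## A Appendix

### A.1 Proof of Lemma 4.1

The map $(G,V)\mapsto F_GV$ is bilinear with norm at most one. The log-sum-exp function has bounded derivatives of every positive order. Hence $(\theta,G,V)\mapsto V-\Gamma_{\theta,G}[V]$ is three times continuously differentiable.

At a probability measure $G$, its derivative in $V$ is $I-\beta T_P$ with $P=\Lambda_{\theta,G}[V]$. The inverse $\sum_{j\ge0}\beta^jT_P^j$ has norm at most $(1-\beta)^{-1}$. The implicit function theorem gives a local $C^3$ solution. By uniqueness of the fixed point, it agrees with $V_{\theta,G}$ at probability measures.

Contraction gives $\|V_{\theta,G}\|_\infty\le(L+\log J)/(1-\beta)$. Differentiating the fixed-point identity expresses each derivative as $(I-\beta T_P)^{-1}$ applied to a finite sum of terms. These terms involve only derivatives of $\Gamma$ and lower derivatives of $V_{\theta,G}$, so the bounds follow by induction. The choice-specific values are bounded, so $P_{\theta,G}\ge1/C$. The chain rule then covers $P$ and $\log P$.

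A measure direction $\nu$ enters each term exactly once, through $F_\nu=\int F_{\delta_\xi}\,\nu(d\xi)$. The subsequent operations are multiplication by bounded functions, integration against finite kernels, and uniformly convergent sums. They preserve joint measurability and commute with the $\nu$-integral. This proves the integral property. □

### A.2 Proof of Lemma 4.2

Define the probability measures $G^{(i)}=G_0+n^{-1}\sum_{l\le i}(\delta_{\xi_l}-G_0)$, so that $G^{(n)}=\widehat G$. Consecutive measures differ by at most $2/n$ in norm. Taylor's formula gives
$$\Phi(G^{(i)})-\Phi(G_0)=\frac1n\sum_{l\le i}D\Phi(G^{(l-1)})[\delta_{\xi_l}-G_0]+\mathrm{Rem}_i,\qquad|\mathrm{Rem}_i|\le C/n.$$
By the integral property, the summands are bounded martingale differences. Hence $\mathbb E|\Phi(G^{(i)})-\Phi(G_0)|^2\le C/n$ for every $i\le n$, which includes (2).

For (3), apply this bound to $G\mapsto D\Phi(G)[\delta_\xi-G_0]$ with $\xi$ fixed. Since $\xi_l$ is independent of $G^{(l-1)}$, the martingale differences
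$$\{D\Phi(G^{(l-1)})-D\Phi(G_0)\}[\delta_{\xi_l}-G_0]$$
have second moments at most $C/n$. Their average therefore has second moment at most $C/n^2$. □

### A.3 Proof of Proposition 1

By Lemma 4.1, $s$ and $\eta$ are bounded and $\int\eta(w,\xi)G_0(d\xi)=0$. Differentiating $\sum_aP_{\theta,G}(a\mid x)=1$ shows that $s$ and $\eta(\cdot,\xi)$ have mean zero given $X$. Since $\|z\|_2\le\|s\|_2$, the equations (4) bound first $b$ and then $z$ in supremum norm. They also give $\mathbb Eb=0$ and $\mathbb E[z\mid X]=0$.

Consider the paths $\theta_0+hv$, $(1+hf)\mu$ and $(1+hc)G_0$, where $f$ and $c$ are bounded and centered. The log-likelihood ratio has bounded derivatives in $h$. Each path is therefore differentiable in quadratic mean, with score
$$v^\top s(W)+f(X)+\mathcal Mc(W)+c(\xi).$$
Each coordinate of $s-S=\mathcal Mb+b$ is a nuisance score. Independence of $W$ and $\xi$ gives
$$\mathbb E[S\{f+\mathcal Mc+c\}]=\mathbb E[z\,\mathcal Mc]-\mathbb E[bc]=0.$$
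Thus $S$ is the residual of $s$ after projection on the nuisance tangent space, which is the efficient score. By (4),
$$\mathbb E[zs^\top]=\mathbb E[zz^\top]+\mathbb E[bb^\top]=\mathbb E[SS^\top].$$
Letting $\theta\to\theta_0$ in Assumption 3 gives $\mathbb E[ss^\top]\succeq L^{-2}I$. Hence $\mathcal I\succeq(1+\|\mathcal M\|^2)^{-1}L^{-2}I$. □

### A.4 Proof of Proposition 2

Fix $(\theta,G)$ and $\widehat V$, and drop the subscripts.

**Step 1: A path of models.** Let $V^t$ and $P^t$ solve the model with utilities $u_a-(1-t)r$. At $t=0$, its Bellman operator maps $\widehat V$ to $\Gamma[\widehat V]-r=\widehat V$. Since $r$ does not depend on the action, $P^0=\pi$. Also $P^1=P_{\theta,G}$.

As in Appendix A.1, $V^t$ is continuously differentiable in $t$, and $\partial_tV^t=(I-\beta T_{P^t})^{-1}r$. For any policy $P$, put
$$g[P](x,a)=\beta F(I-\beta T_P)^{-1}r(x,a)=H\,\mathbb E^P_{x,a}[r(Y_\tau)].$$
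Differentiating the logit formula gives the replicator equation
$$\partial_tP^t(a\mid x)=P^t(a\mid x)\Big\{g[P^t](x,a)-\sum_{a'}P^t(a'\mid x)\,g[P^t](x,a')\Big\}.\tag{8}$$

**Step 2: Termination.** Each Poisson point $v$ generates $\tau$ direct calls to Choose with argument $v$: one for $B$ and $\tau-1$ inside Roll. The Poisson points and geometric variables do not depend on states or actions, so the tree of calls can be drawn first.

Let $\lambda=2HR\,\mathbb E\tau=2\beta R/(1-\beta)^2$. By induction, the expected number of calls at depth $j$ is $(\lambda t)^j/j!$. The expected total is $e^{\lambda t}$, so the tree is finite almost surely. Each call evaluates $\pi$ once. Each Poisson point uses $\tau$ transitions and one residual evaluation. The number of queries is thus at most three times the number of calls.

**Step 3: The output law.** Let $p^t(\cdot\mid x)$ be the law of $\mathrm{Choose}(x,t)$. Then $\mathrm{Roll}(\cdot,\cdot,v)$ follows the policy $p^v$. By Poisson marking, replacements of $A$ by the action $a$ occur at rate
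$$q_v(a)=p^v(a\mid x)\{HR+g[p^v](x,a)\},$$
whatever the current value of $A$. At time $v$ that current value has law $p^v(\cdot\mid x)$. The forward equation is therefore
$$p^t(a\mid x)=\pi(a\mid x)+\int_0^t\Big\{q_v(a)-p^v(a\mid x)\sum_{a'}q_v(a')\Big\}dv.$$
The terms containing $HR$ cancel. Hence $p^t$ solves the integral form of (8), with the same initial value as $P^t$.

Let $d(P,P')=\sup_x\sum_a|P(a\mid x)-P'(a\mid x)|$. Coupling the $\tau-1$ actions along a path gives $\|g[P]-g[P']\|_\infty\le H^2R\,d(P,P')$. Since also $\|g[P]\|_\infty\le HR$, the right side of (8) is $C$-Lipschitz for $d$. Starting from $d\le2$ and iterating the integral equation gives $d(p^t,P^t)\le2(Ct)^j/j!$ for every $j$. Thus $p^t=P^t$, which proves (a).

**Step 4: Moments.** By Step 3 and (8),
$$\mathbb E[\Delta\mid i,t]=\sum_aP^t(a\mid X_i)\Big\{\widehat z_i(a)-\sum_{a'}P^t(a'\mid X_i)\widehat z_i(a')\Big\}g[P^t](X_i,a)=\sum_a\widehat z_i(a)\,\partial_tP^t(a\mid X_i).$$
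Averaging over $t$ and $i$ yields
$$\mathbb E\Delta=\frac1n\sum_{i,a}\widehat z_i(a)\{P_{\theta,G}(a\mid X_i)-\pi(a\mid X_i)\}.$$
From (1), $\mathbb E|\Delta|^2\le C\,\mathbb E[r(Y)^2]\le C\|r\|_n^2$. Independence of the $N_j$ draws gives (b). □

### A.5 Proof of Proposition 3

Let $\widetilde G$ be the empirical innovation law of the first $m$ held-out observations. Denote the other $m$ observations by $(W_j,\xi_j)$, $j\le m$.

Let $\check P_{\theta,G}(a\mid x)$ be the frequency of $a$ in $m$ fresh runs of $\mathrm{Choose}(x,1)$ with the zero network. If it falls below the lower bound $1/C$ on the CCPs, raise it to that bound. By Proposition 2(a), conditionally on $(\theta,G,x,a)$,
$$\mathbb E|\log\check P_{\theta,G}(a\mid x)-\log P_{\theta,G}(a\mid x)|^2\le C/m.\tag{9}$$

**Step 1: The starting value.** Let $\widetilde\theta$ maximize $m^{-1}\sum_j\log\check P_{\theta,\widetilde G}(A_j\mid X_j)$ over the first $\lceil\sqrt m\rceil$ points of a fixed dense sequence in $\Theta$. Put $Q(\theta)=\mathbb E\log P_{\theta,G_0}(A\mid X)$.

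By (9), (2) and the variance bound for a sample mean, the criterion has mean squared distance at most $C/m$ from $Q$ at each grid point. The largest deviation over the grid is therefore $O_p(m^{-1/4})$. Pinsker's inequality and Assumption 3 give $Q(\theta_0)-Q(\theta)\ge|\theta-\theta_0|^2/(2L^2)$. The mesh of the grid tends to zero, and $Q$ is $C$-Lipschitz near $\theta_0$. Hence $\widetilde\theta-\theta_0=o_p(1)$. Since $\Theta$ is bounded,
$$\alpha_m:=m^{-1/2}+\mathbb E|\widetilde\theta-\theta_0|^2\to0.$$

**Step 2: Derivatives.** Let $h=m^{-1/4}$ and let $\iota_l$ be the $l$th unit vector. Take $m$ large enough that the $h$-neighborhood of $\Theta$ lies in $\Theta^+$. Define
$$\widehat s_l(w)=\frac1h\log\frac{\check P_{\widetilde\theta+h\iota_l,\widetilde G}(a\mid x)}{\check P_{\widetilde\theta,\widetilde G}(a\mid x)},\qquad
\widehat\eta(w,\xi)=\frac1h\log\frac{\check P_{\widetilde\theta,(1-h)\widetilde G+h\delta_\xi}(a\mid x)}{\check P_{\widetilde\theta,\widetilde G}(a\mid x)}.$$
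Let $(w,\xi)$ be any random argument independent of $\widetilde G$ and of these simulations. We claim that
$$\mathbb E|\widehat s(w)-s(w)|^2+\mathbb E|\widehat\eta(w,\xi)-\eta(w,\xi)|^2\le C\alpha_m.\tag{10}$$
There are four sources of error.

- Simulation contributes at most $C/(mh^2)$ in mean square, by (9).
- Replacing the difference quotients by derivatives at $(\widetilde\theta,\widetilde G)$ changes them by at most $Ch$.
- Moving $\widetilde\theta$ to $\theta_0$ changes the derivatives by at most $C|\widetilde\theta-\theta_0|$. This follows from Lemma 4.1 inside the ball of Assumption 2, and from boundedness outside it.
- Moving $\widetilde G$ to $G_0$ contributes at most $C/m$ in mean square. Here we apply (2) to $G\mapsto\partial_\theta\log P_{\theta_0,G}(a\mid x)$ and to $G\mapsto D_G\log P_{\theta_0,G}(a\mid x)[\delta_\xi-G]$.

Together these prove (10).

**Step 3: The instrument.** We discretize (4) by the Nyström method. Let $\mathbf M$ be the matrix with entries $\widehat\eta(W_j,\xi_l)/m$, and solve coordinatewise
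$$\begin{pmatrix}I&\mathbf M\\-\mathbf M^\top&I\end{pmatrix}\begin{pmatrix}\check z\\\check b\end{pmatrix}=\begin{pmatrix}(\widehat s(W_j))_{j\le m}\\0\end{pmatrix}.$$
The coefficient matrix is the identity plus a skew-symmetric matrix. Its inverse thus exists and has norm at most one.

Substitute the true values $z(W_j)$ and $b(\xi_l)$ into this system. By (4), the discrepancy in row $j$ of the first block is
$$(s-\widehat s)(W_j)+\frac1m\sum_l(\widehat\eta-\eta)(W_j,\xi_l)b(\xi_l)+\Big\{\frac1m\sum_l\eta(W_j,\xi_l)b(\xi_l)-\mathcal Mb(W_j)\Big\}.\tag{11}$$
Its mean square is at most $C\alpha_m$, by (10) and the independence of the $W$'s from the $\xi$'s. The second block is handled identically, with the roles of $W$ and $\xi$ exchanged. Consequently,
$$\mathbb E\,\frac1m\sum_j\big\{|\check z_j-z(W_j)|^2+|\check b_j-b(\xi_j)|^2\big\}\le C\alpha_m.\tag{12}$$

Set $\widehat{\mathcal I}=m^{-1}\sum_j\check z_j\widehat s(W_j)^\top$. By (10), (12) and Cauchy–Schwarz, it differs by $o_p(1)$ from $m^{-1}\sum_jz(W_j)s(W_j)^\top$, which is $\mathcal I+o_p(1)$.

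Let $\widehat z(x,a,U)$ be the projection of
$$\widehat s(w)-\frac1m\sum_l\widehat\eta(w,\xi_l)\check b_l$$
onto the ball whose radius is the bound on $z$ in Proposition 1. The seed $U$ supplies fresh simulation draws.

Take $w=(X,a)$ with $X\sim\mu$ independent of the held-out data. Up to sign, the error before projection is an expression of the form (11) plus $m^{-1}\sum_l\widehat\eta(w,\xi_l)\{\check b_l-b(\xi_l)\}$. By (10), (12) and Cauchy–Schwarz, its expected norm is at most $C\sqrt{\alpha_m}$. Projection does not increase the error and makes it bounded. Its second moment therefore tends to zero for each of the $J$ actions, and Assumption 5 holds.

The starting value, the linear system and the $n$ instruments use $O(m^{5/2})$, $O(m^3)$ and $O(nm^2)$ runs of Choose, respectively. □

## B Proof of Theorem 4.3

Let $\mathcal F$ be the $\sigma$-field generated by the function $\widehat z$ and all $(X_i,U_i)$. Put $e_i=\max_a|\widehat z_i(a)-z(X_i,a)|$. Assumption 5 gives $n^{-1}\sum_ie_i^2=o_p(1)$.

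**Step 1: Expansion of the exact moment.** Define $\Phi(G)=n^{-1}\sum_{i,a}P_{\theta_0,G}(a\mid X_i)\widehat z_i(a)$. Then
$$\psi_n(\theta_0)=\frac1n\sum_i\Big\{\widehat z_i(A_i)-\sum_aP^*(a\mid X_i)\widehat z_i(a)\Big\}-\{\Phi(\widehat G)-\Phi(G_0)\}.$$
Subtract $\mathbb P_nz$ from the first average. Since $\mathbb E[z\mid X]=0$, the resulting terms are independent and centered given $\mathcal F$, with second moments at most $e_i^2$. The first average is thus $\mathbb P_nz+o_p(n^{-1/2})$.

Given $\mathcal F$, the innovations are i.i.d. with law $G_0$, and each coordinate of $\Phi$ satisfies the conditions of Lemma 4.2. Hence $\Phi(\widehat G)-\Phi(G_0)=\mathbb P_n\Phi'+O_p(1/n)$, where
$$\Phi'(\xi)=\frac1n\sum_{i,a}P^*(a\mid X_i)\,\eta(X_i,a,\xi)\,\widehat z_i(a).$$
Replacing $\widehat z_i(a)$ by $z(X_i,a)$ changes $\Phi'$ by at most $Cn^{-1}\sum_ie_i$. After this replacement, $\Phi'(\xi)$ is an average of bounded i.i.d. variables with mean $b(\xi)$. Therefore $\|\Phi'-b\|_{L^2(G_0)}=o_p(1)$.

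The function $\Phi'-b$ is $\mathcal F$-measurable and centered under $G_0$. Chebyshev's inequality gives $\mathbb P_n(\Phi'-b)=o_p(n^{-1/2})$, and so
$$\psi_n(\theta_0)=\mathbb P_nS+o_p(n^{-1/2}).\tag{13}$$

**Step 2: Local contraction.** We have
$$\partial_\theta\psi_n(\theta_0)=-\frac1n\sum_{i,a}\widehat z_i(a)\,\partial_\theta P_{\theta_0,\widehat G}(a\mid X_i)^\top.$$
Replace $\widehat G$ by $G_0$ using (2) conditionally on $\mathcal F$, and then replace $\widehat z$ by $z$. This shows that the derivative equals $-\mathbb E[zs^\top]+o_p(1)=-\mathcal I+o_p(1)$. By Lemma 4.1, the second derivative of $\psi_n$ is bounded by $C$.

Let $\mathcal U(\theta)=\theta+\widehat{\mathcal I}^{-1}\psi_n(\theta)$. It follows that there is a constant $\rho_0\in(0,1/L)$ such that, with probability tending to one, $\|\widehat{\mathcal I}^{-1}\|\le C$ and $\mathcal U$ is $1/4$-Lipschitz on the closed ball of radius $\rho_0$ around $\theta_0$.

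Put $\theta^\circ=\theta_0+\mathcal I^{-1}\psi_n(\theta_0)$. By (13) and Taylor's formula,
$$|\theta^\circ-\theta_0|=O_p(n^{-1/2}),\qquad\omega:=|\mathcal U(\theta^\circ)-\theta^\circ|=o_p(n^{-1/2}).\tag{14}$$

**Step 3: The iterates stay local.** Fix $\rho\in(0,\rho_0/2]$. With probability tending to one, the event of Step 2 holds together with $|\theta^\circ-\theta_0|\le\rho$, $|\widetilde\theta-\theta^\circ|\le\rho$ and $\omega\le\rho/4$. Work on this event and condition on all inputs, including the network. Define
$$d_j=|\theta^j-\theta^\circ|,\qquad\zeta_j=\widehat{\mathcal I}^{-1}\{\widehat\psi_j-\psi_n(\theta^{j-1})\},\qquad\mathcal E_j=\{|\zeta_l|\le\rho/2\text{ for all }l\le j\}.$$
Proposition 2(b) and $N_j\ge k^2$ give $\mathbb E|\zeta_j|^2\le C/k^2$. Hence $\Pr(\mathcal E_k^c)\le C/(k\rho^2)\to0$. By induction, on $\mathcal E_j$ the first $j$ proposed updates lie in $\Theta$ and
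$$d_j\le d_{j-1}/4+\omega+|\zeta_j|\le\rho.\tag{15}$$
Since $\rho$ can be arbitrarily small, we also obtain
$$\max_{j\le k}|\theta^j-\theta_0|=o_p(1).\tag{16}$$

**Step 4: The simulation error.** On the ball of Step 2, $\|r_\theta-r_{\theta_0}\|_\infty\le L|\theta-\theta_0|$. On $\mathcal E_{j-1}$, Proposition 2(b) therefore gives
$$\mathbb E[|\zeta_j|^2\mid\text{past}]\le C\big(\|r_{\theta_0}\|_n+|\theta^\circ-\theta_0|+d_{j-1}\big)^2/N_j.$$
Let $a_j^2=\mathbb E[d_j^2\mathbf 1_{\mathcal E_j}]$. Apply Minkowski's inequality to (15), and use both $N_j\ge k^2$ and $N_j\ge2^{j-k}N$. For large $k$,
$$a_j\le\frac{a_{j-1}}2+\omega+\frac{C|\theta^\circ-\theta_0|}k+\frac{C\,2^{(k-j)/2}\|r_{\theta_0}\|_n}{\sqrt N}.$$
Since $2^{-k}\le1/n$ and $\sum_{l\ge0}2^{-l/2}<\infty$, iterating gives
$$a_k\le\frac\rho n+2\omega+\frac{C|\theta^\circ-\theta_0|}k+\frac{C\|r_{\theta_0}\|_n}{\sqrt N}.$$
The conditional Markov inequality and (14) yield $d_k=O_p(\epsilon_n/\sqrt N)+o_p(n^{-1/2})$. Together with (13), this proves (5).

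**Step 5: Normality, efficiency and cost.** Both $S$ and $\mathcal I^{-1}$ are bounded by $C$. Lyapunov's theorem therefore gives (6) along any sequence of models. In a fixed model, an asymptotically linear estimator with the efficient influence function $\mathcal I^{-1}S$ is regular and efficient [van der Vaart, 1998, Lemmas 25.23 and 25.25].

Finally, $\sum_jN_j\le2N+k+k^3$. A correction draw uses $\tau+1$ calls to Choose and $\tau+1$ other queries. By Proposition 2(a), its expected cost is at most $C$. □

**Proof of Corollary 1.** For (i) and (ii), take $\epsilon_n=1$. In (ii), the preliminary estimates, the passes over the sample and the correction draws each cost at most $Cn\log n$.

For (iii), let $e=\widehat V-V_{\theta_0,\widehat G}$. Applying (2) to $V_{\theta_0,G}(x)$ and integrating over $\mu$ gives $\|e\|_{L^2(\mu)}=O_p(\epsilon_n)$. The Bellman equation gives
$$|r_{\theta_0}(x)|\le|e(x)|+\beta\max_aF_{\widehat G}|e|(x,a).$$
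Since $F_{\widehat G}(\cdot\mid x,a)\le L\mu$, the last maximum is at most $\sqrt L\,\|e\|_{L^2(\mu)}$. Thus
$$\|r_{\theta_0}\|_n^2\le\sup_{x,a}F_{\widehat G}(r_{\theta_0}^2)(x,a)\le4L\|e\|_{L^2(\mu)}^2=O_p(\epsilon_n^2),\tag{17}$$
and Theorem 4.3 applies. □

## C Proof of Theorem 4.4

**Step 1: The models.** Take an integer $M\ge\max\{n^2,4000(N+1)\}$, and label the actions $a=\pm1$. The state space has three layers: a root $o$, middle states $(y,c)\in\{1,\dots,M\}\times\{\pm1\}$, and last states $c\in\{\pm1\}$. Let $\mu$ put mass $1/3$ on each layer, uniformly within it.

A model is indexed by signs $(\sigma_y,\sigma_y')_{y\le M}$. Its transitions and utilities are:

- At $o$, utility is $a\theta$. The next state is $(y,a\sigma_y)$ with $y$ uniform.
- At $(y,c)$, utility is zero. The next state is $c\sigma_y'$.
- At a last state $c$, utility is $\epsilon c$. The next state is $o$.

Thus $F\le6\mu$. Let $\bar\sigma=M^{-1}\sum_y\sigma_y\sigma_y'$. Up to a term common to both actions, the choice-specific value at $o$ is $a(\theta+\beta^2\epsilon\bar\sigma)$. Set $\theta_0=-\beta^2\epsilon\bar\sigma\in[-1,1]$. Then
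$$P_\theta(a\mid o)=\frac{e^{a(\theta-\theta_0)}}{2\cosh(\theta-\theta_0)},$$
and all other CCPs equal $1/2$. In every model, $S=s=A\mathbf 1\{X=o\}$ and $\mathcal I=1/3$. Assumptions 1–3 hold with a common constant.

Take $\widehat V\equiv(\log2)/(1-\beta)$, and choose $L$ at least this large. On the three layers, $V^*-\widehat V$ equals $0$, $\pm\beta\epsilon$ and $\pm\epsilon$. The residual $r_{\theta_0}$ equals $\log\cosh\theta_0$, $0$ and $\pm\epsilon$. Since $\log\cosh\theta_0\le|\theta_0|\le\epsilon$, parts (a) and (b) follow.

**Step 2: Two priors.** Let $t=1/(10\sqrt{N+1})$. Under the prior $\Pi_\pm$, the pairs $(\sigma_y,\sigma'_y)$ are i.i.d., each sign is marginally uniform, and $\mathbb E[\sigma_y\sigma_y']=\pm t$.

The law of $(X_i,A_i)$ is the same in all models. Each observed transition and each query can be generated by reading at most one sign. Consider the transcript consisting of the pairs $(X_i,A_i)$, all auxiliary randomness, and the signs read in order. It determines $T=\check\theta-\mathcal I^{-1}\mathbb P_nS$.

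Given the past, a sign that has already been read is determined, and the first sign read from a pair is uniform under both priors. Only the first reading of the second sign of a pair contributes to the Kullback–Leibler divergence. Each such reading contributes $t\log\{(1+t)/(1-t)\}\le3t^2$.

The indices $y$ used by the sample are independent and uniform. The sample therefore produces at most $n^2/M\le1$ such readings in expectation. The queries produce at most $N$. By the chain rule, the divergence between the two transcript laws is at most $3t^2(N+1)=0.03$. Pinsker's inequality bounds their total variation distance by $0.13$.

**Step 3: The bound.** It follows that $\Pr_+(T\ge0)+\Pr_-(T<0)\ge0.87$, so one of these probabilities is at least $0.435$. Under either prior, Chebyshev's inequality shows that $\bar\sigma$ is within $t/2$ of its mean with probability at least $1-4/(Mt^2)\ge0.9$. On that event, $\theta_0\le-\beta^2\epsilon t/2$ under $\Pi_+$ and $\theta_0\ge\beta^2\epsilon t/2$ under $\Pi_-$.

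Under one of the priors, therefore, $|T-\theta_0|\ge\beta^2\epsilon t/2$ with probability at least $0.335$. The same holds in at least one model of the family, which proves (c). □

## D Proof of Proposition 4

We use the following result of Huber [2016]. Let $c>1$ and $\gamma\in(0,1)$ be known, and suppose $cp\le1-\gamma$. Then a Bernoulli$(cp)$ variable can be generated exactly from i.i.d. Bernoulli$(p)$ variables, without knowing $p$, using at most $9.5c/\gamma$ of them in expectation.

Put $\delta=(1-\beta)^2$ and $r=r_\theta$. If $R\le2\delta$, Proposition 2(a) already gives the cost bound. Otherwise, modify Choose as follows.

Use the Poisson rate $4H\delta$. At each Poisson point, stop Roll just before its last transition, at a state-action pair $(y,a)$. A draw $Y\sim F_G(\cdot\mid y,a)$, followed by a coin with success probability $r^\pm(Y)/R$, gives a Bernoulli variable with mean $F_Gr^\pm(y,a)/R$. Here $r^+$ and $r^-$ are the positive and negative parts of $r$.

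By (7), Huber's result applies with $c=R/(2\delta)$ and $\gamma=1/2$. It yields Bernoulli variables $I_\pm$ with means $F_Gr^\pm(y,a)/(2\delta)$, using at most $19R/\delta$ coins in total in expectation. Accept $B$ with probability $(1+I_+-I_-)/2$.

Given $(y,a)$, the acceptance probability is $\{2\delta+F_Gr(y,a)\}/(4\delta)$. Steps 2 and 3 of Appendix A.4 thus apply with $2\delta$ in place of $R$. The output law is still $P^t$, and the expected number of calls is at most $e^4$.

Each Poisson point generates $(1-\beta)^{-1}$ calls on average, so the expected number of Poisson points is at most $(1-\beta)e^4$. The modified Choose therefore costs $O(1+R/(1-\beta))$ queries, with an absolute constant. The draw (1), with its outer Roll left unchanged, uses $\tau+1$ such calls and $\tau+1$ other queries. This proves the first claim.

For the second claim, (17) and Cauchy–Schwarz give $\sup_{x,a}F_{\widehat G}|r_{\theta_0}|(x,a)=o_p(1)$. By (16) and the Lipschitz bound on $\theta\mapsto r_\theta$, the same holds uniformly over the iterates. The two implementations can be coupled to agree until (7) first fails, so they agree throughout with probability tending to one. □
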